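# Convergence of Proximal Point and Extragradient-Based Methods on a Fixed Operator: the Role of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under negative comonotonicity, the Proximal Point (PP), Extragradient (EG) and Optimistic Gradient (OG) methods reach a squared residual $O(1/N)$ after $N$ steps. For PP, a planar rotation shows that this bound is tight, but the rotation changes with $N$. We ask how slow the methods can be on *one* operator on $\mathbb R^d$ at *all* large horizons, and we find the exact exponent in the plane and in every odd dimension. The slowest rate that a fixed operator can sustain is $N^{-2}$ for $d\le 2$ and $N^{-3/2}$ for $3\le d\le 7$. For $d=2m+1$ it is $N^{-\kappa_m}$, where $\kappa_m=\min_{\tau\ge1}(\tau^m+2)/(\tau^{m-1}+1)$. In particular, the exponent is $1+(2\ln d+O(1))/d$, and no finite-dimensional operator sustains the worst-case rate. The exponent is the same for the three methods and does not depend on the comonotonicity parameter. In odd dimensions $d\ge9$, it remains sharp for PP when the starting point is fixed too.

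## 1. Introduction

Consider the inclusion problem

$$\text{find } x^*\in\mathbb R^d \text{ such that } 0\in F(x^*), \tag{IP}$$

where $F:\mathbb R^d\rightrightarrows\mathbb R^d$, and three classical methods with stepsize $\gamma>0$:

$$x^{k+1}=x^k-\gamma F(x^{k+1}), \tag{PP}$$

$$\tilde x^k=x^k-\gamma F(x^k),\qquad x^{k+1}=x^k-\gamma F(\tilde x^k), \tag{EG}$$

$$\tilde x^k=x^k-\gamma F(\tilde x^{k-1}),\qquad x^{k+1}=x^k-\gamma F(\tilde x^k). \tag{OG}$$

OG starts with $\tilde x^0=x^0$. In PP, $F(x^{k+1})$ denotes the value that the step selects.

Gorbunov et al. (2023) prove $\|F(x^N)\|^2=O(1/N)$ for these methods when $F$ is negative comonotone. For PP they also give a matching example, a scaled rotation of the plane whose angle and scale are tuned to $N$. On any one of these rotations, however, PP converges linearly. Each example is hard near its own horizon and easy afterwards. This suggests exchanging the quantifiers:

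> *How slow can these methods be on a single operator, at all horizons simultaneously?*

Since every horizon has a two-dimensional worst case, the dimension might seem irrelevant. We show that it determines the answer.

### 1.1. Preliminaries

The operator $F$ is $\rho$-negative comonotone, with $\rho\ge0$, if all pairs in its graph satisfy

$$\langle F(x)-F(y),x-y\rangle\ge-\rho\|F(x)-F(y)\|^2. \tag{1}$$

We fix one method and its parameters, in the ranges of the last-iterate theorems of Gorbunov et al. (2023).

- **PP:** $F$ is maximally $\rho$-negative comonotone and $\gamma>2\rho$. The step is then uniquely defined everywhere (Bauschke et al., 2021).
- **EG:** $F$ is $L$-Lipschitz and satisfies (1), and $4\rho\le\gamma\le 1/(2L)$.
- **OG:** $F$ is $L$-Lipschitz and satisfies (1), and $4\rho\le\gamma\le 10/(31L)$.

Such an operator, together with a zero $x^*$, is called *admissible*. Its worst residual at horizon $N$ is

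$$W_F(N)=\sup\{\|F(x^N)\|^2:\ \|x^0-x^*\|\le1\}.$$

Performance estimation studies $\sup_F W_F(N)$ for each $N$. We study the *sustained exponent*

$$E_d=\inf\{\kappa:\ \text{some admissible } F \text{ on } \mathbb R^d \text{ has } W_F(N)\ge N^{-\kappa}\text{ for all large }N\}.$$

Replacing $F$ by $F\oplus0$ shows that $E_{d+1}\le E_d$. The answer involves the numbers

$$\kappa_m=\min_{\tau\ge1}\frac{\tau^m+2}{\tau^{m-1}+1}\in(1,3/2],\qquad m\ge1. \tag{2}$$

For $m\le3$ we have $2\tau^m-3\tau^{m-1}+1\ge0$ on $[1,\infty)$, so $\kappa_m=3/2$. For $m\ge4$ the ratio in (2) has negative derivative at $\tau=1$. Then $\kappa_m<3/2$, and the minimizer $\tau_m>1$ satisfies

$$\tau_m=\frac{m-1}{m}\,\kappa_m,\qquad \kappa_m\tau_m^{m-1}=m(2-\kappa_m)>2. \tag{3}$$

It follows that $m/2\le\kappa_m^m\le3m$, and hence $\kappa_m=1+(\ln m+O(1))/m$.

### 1.2. Related Work

**Worst cases at a prescribed horizon.** The $O(1/N)$ rate of PP for monotone operators goes back to Brézis & Lions (1978). Gu & Yang (2020) obtain its exact constant with planar rotations, and Gorbunov et al. (2023) extend these examples to $\rho>0$. The lower bound of Golowich et al. (2020) for EG also uses an instance chosen for the horizon, as does the recent lower bound of Chen et al. (2026) for ADMM.

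**Rates on a fixed instance.** For averaged iterations, which include PP, Davis & Yin (2016) show that every trajectory has squared residual $o(1/N)$. Using infinitely many planar blocks, they also show that the exponent $1$ cannot be improved in $\ell^2$. Faster rates follow from error bounds (Borwein et al., 2017), which we do not assume. To our knowledge, earlier results give only $1\le E_d\le2$, where the second inequality comes from scalar examples. Vernimmen & Glineur (2026) study a different exchange of quantifiers, in which the *method* may not depend on the horizon.

**Related techniques.** Nonexpansive dynamics act isometrically on their limit sets (Dafermos & Slemrod, 1973). Section 2 can be viewed as a quantitative relative of this fact. Our examples prescribe part of a graph and then extend it. This device underlies operator interpolation (Ryu et al., 2020) and the counterexamples of Genel & Lindenstrauss (1975) and Bauschke & Tung (2026).

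### 1.3. Contributions

**Theorem 1.1.** *For each of PP, EG and OG,*

$$E_1=E_2=2,\qquad E_{2m+1}=\kappa_m\quad(m\ge1),\qquad \kappa_m\le E_{2m}\le\kappa_{m-1}\quad(m\ge2).$$

*Table 1: Values of the sustained exponent. Decimals are rounded.*

| $d$ | 1, 2 | 3 to 7 | 9 | 11 | 21 | 101 | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| $E_d$ | 2 | 3/2 | 1.486 | 1.459 | 1.330 | 1.101 | $1+(2\ln d+O(1))/d$ |

⋄ **Structure of slow trajectories.** Every slow trajectory contains a rotation. Rotations with well-separated periods and large enough radii occupy independent planes, even when they belong to different trajectories (Section 2).

⋄ **Upper bounds below the worst case.** For every $\kappa$ below our threshold, each range $[M,M^C]$ with $M$ large contains a horizon with $W_F(N)\le N^{-\kappa}$. The constant $C$ does not depend on $F$ (Theorem 3.1).

⋄ **Matching examples.** One cocoercive operator is slow for all three methods at all large horizons (Theorem 4.1). For PP in dimension at least nine, one starting point suffices (Theorem 4.2).

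## 2. A Closer Look at Slow Trajectories

Assume $x^*=0$. A *trajectory* is a run of the method with $\|x^0\|\le1$. In this section we write $x_n=x^n$ and $g_n=x_n-x_{n+1}$. The upper bounds use only the following properties, which Appendix A derives from the potentials of Gorbunov et al. (2023).

**Lemma 2.1.** *There is $K\ge1$, depending only on $\rho,\gamma,L$, such that every trajectory has nonincreasing nonnegative sequences $r_n,R_n$ with*

$$\|g_n\|\le Kr_n,\qquad \|F(x_{n+1})\|\le Kr_n,\qquad r_{n+1}\le K(\|g_n\|+\|g_{n+1}\|), \tag{4}$$

$$\|x_n\|\le R_n\le\|x_n\|+Kr_n,\qquad R_0\le K,\qquad r_n^2\le K(R_n^2-R_{n+1}^2), \tag{5}$$

$$\|g_{n+1}-g_n\|^2\le K(r_n^2-r_{n+2}^2). \tag{6}$$

*Moreover, any two trajectories of the same operator satisfy*

$$Q(n,n'):=\langle x_n-x'_{n'},g_n-g'_{n'}\rangle+K\big(r_n^2+(r'_{n'})^2\big)\ge0. \tag{7}$$

Fix $\kappa\in(1,2)$, and call a trajectory *slow at $N$* if $\|F(x_N)\|^2>N^{-\kappa}$. We write $\lesssim$ for inequality up to a constant, and $\preceq$ for inequality up to a constant times a fixed power of $\log N$. In Sections 2 and 3, these constants do not depend on the operator, the trajectory or $N$.

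To detect motion with period about $P$, we use the moving average

$$(H_Pg)_n=\frac1P\sum_{k=0}^{P-1}g_{n+k}=\frac{x_n-x_{n+P}}P.$$

Let $\psi^1$ be the kernel of $H_P^2-H_{2P}^2$, and let $\psi^2(k)=P(\psi^1(k)-\psi^1(k-1))$. The kernel of $H_P^2$ is a tent of height $1/P$ with slopes $\pm1/P^2$. Therefore $\psi^1$ and $\psi^2$ vanish outside $[0,4P)$, have sum zero, and are bounded by $2/P$. Set

$$a^i(n)=\sum_k\psi^i(k)x_{n+k},\qquad b^i(n)=\sum_k\psi^i(k)g_{n+k},\qquad i=1,2.$$

Summation by parts and (4) give

$$a^2(n)=Pb^1(n),\qquad \|a^i(n)\|\lesssim Pr_n,\qquad\|b^i(n)\|\lesssim r_n. \tag{8}$$

**Lemma 2.2.** *Let a trajectory be slow at a sufficiently large $N$. There are an integer interval $I\subset[0,N)$, a set $S\subset I$ with $|S|\succeq N$, an integer $P$ and numbers $v,R$ such that:*

1. *$r_n\in[v/2,v]$ and $R_n\in[R/2,R]$ on $I$, with $R\le K$;*
2. *$N^{-\kappa}\lesssim v^2\preceq R^2/N$ and $\sqrt N\preceq P\lesssim R/v$;*
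3. *$[n,n+4P)\subset I$ and $\|b^1(n)\|\succeq v$ for all $n\in S$.*

We call $P$ the *period* of the trajectory at $N$.

*Proof.* By (4) and (5), for $n<N$ both $r_n$ and $R_n$ lie between a constant multiple of $N^{-\kappa/2}$ and a constant. Hence $[0,N)$ splits into $O(\log N)$ intervals on which both sequences vary by a factor of at most two. Let $I$ be the longest interval, and let $v,R$ be the values at its first point. Summing (5) over $I$ gives $|I|v^2\le4KR^2$.

Put $P_0=\lfloor c\sqrt{|I|}\rfloor$, where $c>0$ is small. Let $o_n$ be the diameter of $\{g_n,\dots,g_{n+2P_0}\}$. By Cauchy–Schwarz and (6),

$$\sum_{n\in I}o_n^2\le8KP_0^2v^2\le 8Kc^2|I|v^2.$$

For small $c$, at least $|I|/4$ indices $n$ in the first half of $I$ therefore have $o_n\le v/(8K)$. By (4), one of $g_n,g_{n+1}$ has norm at least $v/(4K)$. At these indices we get

$$\|(H_{P_0}^2g)_n\|\ge v/(8K).$$

Let $P_1=2^\ell P_0$, where $\ell\ge1$ is minimal with $P_1\ge32KR/v$. Then $P_1\lesssim R/v\lesssim N^{\kappa/2}=o(|I|)$, and for $n\in I$,

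$$\|(H_{P_1}^2g)_n\|\le2R/P_1\le v/(16K).$$

Write $H_{P_0}^2-H_{P_1}^2$ as a sum of $\ell=O(\log N)$ terms $H_P^2-H_{2P}^2$. At each selected index, one term has norm at least $v/(16K\ell)$. Take the value of $P$ that occurs most often, and let $S$ be the corresponding set of indices. ∎

The next lemma turns periods into dimensions.

**Lemma 2.3.** *Let $M\to\infty$ along a sequence. For each $M$, take $J$ trajectories of one admissible operator on $\mathbb R^d$, which may depend on $M$. Suppose that the $j$-th trajectory is slow at $N_j=M^{t_j+o(1)}$ with period $P_j=M^{p_j/2+o(1)}$, where $t_j\ge1$ and $p_1<\dots<p_J$.*

1. *If $\kappa(t_j+t_k)-p_k<2\min\{t_j,t_k\}$ for all $j<k$, then $2J\le d$.*
2. *If $d=J=2$, then $\kappa\max\{t_1,t_2\}\ge2\min\{t_1,t_2\}$.*

*Proof.* Subscripts $j,k$ refer to the objects given by Lemma 2.2 for the corresponding trajectories. Choose $n_j\in S_j$ uniformly and independently, and write $a_j^i,b_j^i$ for the vectors at $n_j$. Let $q_{jk}\ge0$ be the mean of (7), for trajectories $j$ and $k$, over

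$$[n_j,n_j+4P_j)\times[n_k,n_k+4P_k).$$

Sum $Q$ against the product of the kernels $\psi_j^i$ and $\psi_k^l$. The kernels have sum zero, so all terms that depend on only one index cancel. Since $Q\ge0$, we obtain

$$|\langle b_j^i,a_k^l\rangle+\langle a_j^i,b_k^l\rangle|\le64\,q_{jk}. \tag{9}$$

*One trajectory.* Drop the subscript $j$. For a lag $0\le h<4P$, put $D_n=\|x_n-x_{n+h}\|^2$. Then

$$2\langle x_n-x_{n+h},g_n-g_{n+h}\rangle=D_n-D_{n+1}+\|g_n-g_{n+h}\|^2.$$

The sum of $Q(n,n+h)$ over $n,n+h\in I$ is thus $\lesssim P^2v^2+Nv^2\preceq P^2v^2$. Since $|S|\succeq N$,

$$\mathbb E\,q_{jj}\preceq P_j^2v_j^2/N_j. \tag{10}$$

*Two trajectories.* The identity $2\langle x_n,g_n\rangle=\|x_n\|^2-\|x_{n+1}\|^2+\|g_n\|^2$ and (5) give

$$\sum_{n\in I}\big(\langle x_n,g_n\rangle+Kr_n^2\big)\lesssim R^2. \tag{11}$$

The means of $x_n$ and $g_n$ over $I$ have norms at most $R$ and $2R/|I|$. Expanding (7), we see that the mean of $Q$ over $I_j\times I_k$ is $\preceq(R_j+R_k)^2/\min\{N_j,N_k\}$. Since $Q\ge0$, for $j\ne k$ this implies

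$$\mathbb E\,q_{jk}\le\frac1{|S_j||S_k|}\sum_{I_j\times I_k}Q\ \preceq\ \frac{(R_j+R_k)^2}{\min\{N_j,N_k\}}. \tag{12}$$

The summands in (11) are nonnegative, by (7) applied with the constant trajectory at $0$. Their mean $q_j^0$ over $[n_j,n_j+4P_j)$ therefore satisfies $\mathbb E\,q_j^0\preceq R_j^2/N_j$. By Markov's inequality, we can fix $n_1,\dots,n_J$ so that this bound, (10) and (12) all hold without expectations.

*The rank argument.* Form the $2J\times2J$ matrix $G$ with $2\times2$ blocks

$$(G_{jk})_{il}=\Big\langle\frac{b_j^i}{v_j},\frac{a_k^l}{P_kv_k}\Big\rangle.$$

Its rank is at most $d$, and its entries are bounded by (8).

In a diagonal block, $(G_{jj})_{12}=\|b_j^1\|^2/v_j^2\succeq1$. By (9) and (10), the symmetric part of this block has norm $\preceq P_j/N_j\lesssim N_j^{\kappa/2-1}$. Hence $\det G_{jj}\succeq1$. For $j<k$, (8), (9) and (12) give

$$\|G_{jk}\|\preceq\frac{P_j}{P_k}+\frac{(R_j+R_k)^2}{\min\{N_j,N_k\}\,v_jv_kP_k}. \tag{13}$$

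Under the hypothesis of part 1, the right side is at most $M^{-\delta}$ for some $\delta>0$. Therefore $\det G=\prod_j\det G_{jj}+O(M^{-\delta/2})$, which is nonzero for large $M$. This proves part 1.

*The plane.* Let $d=2$, and again drop the subscript $j$. The bound $\det G_{jj}\succeq1$ and (8) show that the matrix with columns $b^1,b^2$ has smallest singular value $\succeq v$. Moreover,

$$\langle x_n,b^i\rangle=\sum_k\psi^i(k)\langle x_{n+k},g_{n+k}\rangle+O(Pv^2)=O(q^0+Pv^2).$$

It follows that

$$R/2\le\|x_n\|+Kv\preceq R^2/(Nv)+Pv.$$

Since $R/(Nv)\lesssim N^{\kappa/2-1}$, the first term on the right can be absorbed, and $R\preceq Pv$.

For two trajectories we thus have $(R_1+R_2)^2\lesssim R_1+R_2\preceq P_2\max\{v_1,v_2\}$. The last term in (13) is then $\preceq\max\{N_1,N_2\}^{\kappa/2}/\min\{N_1,N_2\}$. If part 2 failed, this would be a negative power of $M$, and $G$ would have rank four. This is impossible for $d=2$. ∎

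## 3. Upper Bounds

By Lemma 2.2, a rotation with period $P$ can serve only horizons up to about $P^2$. An operator that stays slow must keep supplying longer periods, while Lemma 2.3 limits how many can coexist. The next lemma resolves this competition.

**Lemma 3.1a.** *Let $1<\kappa<\kappa_m$. No closed set $\Gamma\subset\{(t,p):1\le t\le p\le\kappa t\}$ has both of the following properties:*

1. *every $t\ge1$ is the first coordinate of a point of $\Gamma$;*
2. *for every $T\ge1$, the points of $\Gamma$ with $t\ge T$ and $\kappa t-p<(2-\kappa)T$ have at most $m$ distinct second coordinates.*

*Proof.* Suppose that $\Gamma$ exists, and put $c=2-\kappa$. Since $\kappa<3/2$, we have $c>\kappa-1$. Property 2 covers all points with $T\le t<cT/(\kappa-1)$. Hence only finitely many values of $p$ occur over any bounded range of $t$.

Start with any value $p_0$ that occurs. Given $p_j$, let

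$$s_j=\max\{t:(t,p_j)\in\Gamma\},$$

and choose a value $p_{j+1}$ that occurs along a sequence of times decreasing strictly to $s_j$. Closedness gives $(s_j,p_{j+1})\in\Gamma$. Therefore

$$s_j<s_{j+1}\le p_{j+1}\le\kappa s_j,$$

and the values $p_j$ are distinct.

Put $X_i=\kappa s_{i-1}-s_i$, so that $X_i\ge\kappa s_{i-1}-p_i\ge0$. Apply property 2 with $T=s_j$ to the point $(s_j,p_j)$ and the points $(s_{i-1},p_i)$, $i>j$. The first point always qualifies, so

$$\#\{i>j:\ X_i<cs_j\}\le m-1. \tag{14}$$

The series $\sum_js_jz^j$ has radius of convergence $z_0\in[1/\kappa,1]$. Fix $0<z<z_0$, and put $\Sigma_n=\sum_{j\ge n}s_jz^j$. If $j\ge n$ and $0<y\le cs_j$, then (14) and the monotonicity of $z^i$ give

$$\sum_{i>n:\,X_i\ge y}z^i\ge\sum_{i\ge j+m}z^i.$$

Integrate over $(0,cs_n]$ with $j=n$, and over $(cs_{j-1},cs_j]$ for each $j>n$. This yields

$$\kappa z\Sigma_n-\Sigma_{n+1}=\sum_{i>n}X_iz^i\ge cz^m\Sigma_n.$$

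With $z=1/\tau$ in (2), the assumption $\kappa<\kappa_m$ says that $\kappa z-cz^m\le1-\mu$ on $[0,1]$ for some $\mu\in(0,1)$. Thus $\Sigma_{n+1}\le(1-\mu)\Sigma_n$. In particular $\Sigma_0\le s_0/\mu$, and

$$s_nz^n\le(1-\mu)^ns_0/\mu.$$

Letting $z\uparrow z_0$ shows that the radius of convergence is at least $z_0/(1-\mu)$, a contradiction. ∎

**Theorem 3.1.** *Let $\kappa<2$ if $d\le2$, and let $\kappa<\kappa_{\lfloor d/2\rfloor}$ if $d\ge3$. There is $C=C(d,\kappa,\rho,\gamma,L)$ with the following property. For every admissible $F$ on $\mathbb R^d$ and every $M\ge C$, some integer $N\in[M,M^C]$ satisfies*

$$W_F(N)\le N^{-\kappa}.$$

*Proof.* We may assume $\kappa>1$ and $d\ge2$. If the claim fails, then for every integer $\nu$ there are $F_\nu$ and $M_\nu\ge\nu$ such that every integer $N\in[M_\nu,M_\nu^\nu]$ has a slow trajectory. Let $P_\nu(N)$ be its period, and consider the sets

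$$\Gamma_\nu=\Big\{\Big(\frac{\log N}{\log M_\nu},\frac{2\log P_\nu(N)}{\log M_\nu}\Big):\ M_\nu\le N\le M_\nu^\nu\Big\}.$$

A subsequence converges in the Painlevé–Kuratowski sense to a closed set $\Gamma$ (Rockafellar & Wets, 1998, Theorem 4.18). That is, $\Gamma$ contains all cluster points of sequences drawn from these sets, and each point of $\Gamma$ is the limit of such a sequence. By Lemma 2.2, the points of $\Gamma$ satisfy $1\le t\le p\le\kappa t$, and every $t\ge1$ occurs. Lemma 2.3 applies to any finite set of points of $\Gamma$ with distinct second coordinates.

Let $d=2$. By Lemma 2.3(2), two points whose first coordinates have ratio in $(\kappa/2,2/\kappa)$ have the same second coordinate. Hence $p$ is constant on $\Gamma$, which contradicts $p\ge t$.

Let $d\ge3$ and $m=\lfloor d/2\rfloor$. Take $J$ points of $\Gamma$ with $p_1<\dots<p_J$, $t_j\ge T$ and $\kappa t_j-p_j<(2-\kappa)T$. For $j<k$,

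$$\kappa\max\{t_j,t_k\}-p_k<(2-\kappa)T\le(2-\kappa)\min\{t_j,t_k\}.$$

This is the hypothesis of Lemma 2.3(1), so $J\le m$. Thus $\Gamma$ has both properties in Lemma 3.1a, which is impossible. ∎

The horizon in Theorem 3.1 depends on $F$, but it works for all starting points in the unit ball at once.

## 4. Worst-Case Examples

The proof above suggests using $m$ planes in turn, and returning to a plane only with a much smaller radius. One further coordinate supplies a slow drift, which compensates for the mismatch between two rotations in the same plane.

Identify $\mathbb R^{2m+1}$ with $\mathbb R\times\mathbb C^m$. Given $\kappa\in(\kappa_m,2)$, use (2) to choose $\tau>1$ with

$$\tau^{m-1}(\kappa-\tau)>2-\kappa. \tag{15}$$

Define

$$T_j=\exp(\tau^j),\qquad\omega_j=T_j^{-1/2},\qquad A_j=T_{j-1}^{-\kappa/2}/\omega_j=T_{j-1}^{-(\kappa-\tau)/2}.$$

The frequency $\omega_j$ will serve the horizons in $(T_{j-1},T_j]$. It acts in plane number $j \bmod m$, at radii of order at most $A_j$. By (15), the sequence $A_j$ decreases to zero, and for some $\delta>0$,

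$$A_{j+m}\le T_j^{\kappa/2-1-\delta}. \tag{16}$$

**Theorem 4.1.** *Let $m\ge1$, $\kappa>\kappa_m$ and $\gamma,L>0$. There is a $1/L$-cocoercive operator $F$ on $\mathbb R^{2m+1}$ with $F(0)=0$ such that, for each of PP, EG and OG,*

$$W_F(N)\gtrsim N^{-\kappa}\quad\text{for all large }N.$$

*On $\mathbb R$, the same holds for every $\kappa>2$.*

Such an operator is monotone and $L$-Lipschitz, so it satisfies (1) for every $\rho\ge0$.

*Proof.* For the first claim we may assume $\kappa<2$. For each integer $k\ge k_0$, define $j=j(k)$ by $T_{j-1}<2^k\le T_j$, and put

$$\varrho_k=2^{-k\kappa/2}/\omega_j\le A_j,\qquad u_k=k^{-3}2^{-k}.$$

Let $\mathcal C_k$ be the cylinder of points $(z,w)$ such that $z\in[\frac1{2k+1},\frac1{2k}]$, $w$ lies in plane $j\bmod m$, and $|w|\le\varrho_k$.

Set $\beta=1/(\gamma L)$ and $\lambda_j=(\beta-\mathrm i/\omega_j)^{-1}$. Then $\operatorname{Re}\lambda_j=\beta|\lambda_j|^2$ and $|\lambda_j|/\omega_j\to1$. Define

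$$U(0)=0,\qquad U(z,w)=(u_k,\lambda_{j(k)}w)\quad\text{on }\mathcal C_k.$$

*Cocoercivity.* We claim that, for $k_0$ large,

$$\langle U(x)-U(x'),x-x'\rangle-\beta\|U(x)-U(x')\|^2\ge0 \tag{17}$$

on the domain of $U$. The left side splits into a $z$-part and a $w$-part. Both vanish when $x,x'$ lie in the same cylinder. If $x\in\mathcal C_k$ and $x'=0$, their sum is $u_k(z-\beta u_k)\ge0$.

Now let $x\in\mathcal C_k$ and $x'\in\mathcal C_l$ with $k<l$. Then $z-z'\ge1/(12k^2)$ and $u_k/2\le u_k-u_l\le u_k$, so the $z$-part is $\gtrsim k^{-5}2^{-k}$.

The $w$-part vanishes if $j(k)=j(l)$ or if the two planes differ. In the remaining case $j(l)\ge j+m$, where $j=j(k)$. The terms quadratic in $w$ cancel, as do those quadratic in $w'$. By (16), the mixed terms are bounded by a constant times

$$\omega_j\varrho_k\varrho_l\le2^{-k\kappa/2}A_{j+m}\le2^{-k(1+\delta)}.$$

The $z$-part dominates this quantity, which proves (17).

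Inequality (17) says that $\mathrm{Id}-2\beta U$ is nonexpansive. By Kirszbraun's theorem, this map has a nonexpansive extension to the whole space. Thus $U$ extends with (17) preserved, and $F=U/\gamma$ is $1/L$-cocoercive.

*Trajectories.* Let $2^{k-1}<N\le2^k$, and write $\lambda=\lambda_j$. First run the method on the affine map $(z,w)\mapsto(u_k,\lambda w)/\gamma$, starting from $(\frac1{2k},w^0)$ with $w^0$ in plane $j\bmod m$.

PP multiplies $w$ by $(1+\lambda)^{-1}$, and EG multiplies it by $1-\lambda+\lambda^2$. For OG,

$$\tilde w^{n+1}=(1-2\lambda)\tilde w^n+\lambda\tilde w^{n-1},\qquad\tilde w^1=(1-2\lambda)w^0.$$

The characteristic roots are $1-\lambda+O(|\lambda|^2)$ and $O(|\lambda|)$. Their coefficients in $\tilde w^n$ are $(1+O(|\lambda|))w^0$ and $O(|\lambda|)w^0$, respectively.

In all three cases the leading multiplier has modulus $1+O(\omega_j^2)$. Since $N\le\omega_j^{-2}$, the $w$-components of all iterates and extrapolated points up to time $N$ have modulus between $|w^0|/C_1$ and $C_1|w^0|$, with $C_1$ independent of $k$. The $z$-component decreases by at most $2k^{-3}$ in total.

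Choose $|w^0|=\varrho_k/C_1$. All these points then lie in $\mathcal C_k$, which is contained in the unit ball. They therefore form a trajectory of $F$, and

$$\|F(x^N)\|^2\gtrsim\omega_j^2\varrho_k^2=2^{-k\kappa}\gtrsim N^{-\kappa}.$$

On $\mathbb R$, keep only the coordinate $z$. This gives $W_F(N)\gtrsim u_k^2\gtrsim N^{-2}(\log N)^{-6}$. ∎

Theorems 3.1 and 4.1, together with $E_{2m}\le E_{2m-1}$, prove Theorem 1.1.

**Remark.** The bound of Theorem 3.1 cannot be required at every large horizon. In $\mathbb R^3$, keep only cylinders with indices $k_1<k_2<\cdots$, where $k_1$ is large and $k_{i+1}/k_i\to\infty$. For $i\ge2$, give the $i$-th cylinder frequency $2^{-k_i/2}$ and radius $2^{-k_{i-1}}$, and discard the first. The mixed terms above are $O(2^{-3k_i/2})$, so the same proof applies. It gives $W_F(N)\ge N^{-1-o(1)}$ along $N=2^{k_i}$.

In Theorem 4.1 the starting point depends on the horizon. From dimension nine on, this dependence can be removed for PP.

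**Theorem 4.2.** *Let $m\ge4$, $\kappa>\kappa_m$ and $\gamma>0$. There are a maximally monotone operator $F$ on $\mathbb R^{2m+1}$ with $0\in F(0)$ and a point $x^0$ in the unit ball such that PP satisfies*

$$\|F(x^N)\|^2\gtrsim N^{-\kappa}\quad\text{for all large }N.$$

The proof is in Appendix B. It creates each rotation during the run, at a time when the rotation is slower than the drift. This requires $\kappa\tau^{m-1}>2$, which (3) provides at the optimal $\tau$. By Theorem 3.1, the threshold $\kappa_m$ is sharp here too.

## 5. Discussion

Rotations govern the slow behavior of PP, EG and OG on a fixed operator, as they govern the worst case of PP at a fixed horizon. The difference is that a fixed operator must fit rotations of many periods into the same space. The resulting gain over the exponent $1$ is asymptotic to $2\ln d/d$.

Two questions remain open. For even $d\ge8$, we locate $E_d$ only between the values of the neighboring odd dimensions. For $3\le d\le8$, we do not determine the exponent when the starting point is also fixed.

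## A. Proof of Lemma 2.1

The potentials below are those used by Gorbunov et al. (2023). We include the computations because we need their strict decrease.

**Proximal Point.** Take $r_n=\|g_n\|$ and $R_n=\|x_n\|$, and put $\sigma=1-2\rho/\gamma>0$. Applying (1) to the pairs $(x_{n+1},0)$ and $(x_{n+1},x_{n+2})$ gives

$$R_{n+1}^2\le R_n^2-\sigma r_n^2,\qquad r_{n+1}^2\le r_n^2-\sigma\|g_{n+1}-g_n\|^2.$$

Properties (4)–(6) follow.

**Extragradient and Optimistic Gradient.** Write $\tilde x^n=x^n-\gamma h_n$. Thus $h_n=F(x^n)$ for EG, while for OG we have $h_0=0$ and $h_n=F(\tilde x^{n-1})$. Put

$$\Phi_n=\|F(x^n)\|^2+\|F(x^n)-h_n\|^2,$$

$$X=F(\tilde x^n)-F(x^n),\qquad Y_n=F(\tilde x^n)-h_n,\qquad Z=F(\tilde x^n)-F(x^{n+1}).$$

Apply (1), with $\rho\le\gamma/4$, to the pairs $(x^n,x^{n+1})$ and $(\tilde x^n,x^{n+1})$. Together with Lipschitzness, this gives

$$\|F(x^{n+1})\|^2-\|F(x^n)\|^2\le-\tfrac12\|X\|^2-\langle X,Z\rangle+\tfrac32\|Z\|^2,$$

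$$\langle Z,Y_n\rangle\ge-\tfrac14\|Z\|^2,\qquad\|Z\|\le\gamma L\|Y_n\|.$$

For EG we have $X=Y_n$, so

$$\Phi_{n+1}-\Phi_n\le-\tfrac12\|Y_n\|^2+\tfrac74\|Z\|^2\le-\tfrac1{16}\|Y_n\|^2.$$

For OG, maximizing over $X$ gives

$$\begin{aligned}\Phi_{n+1}-\Phi_n&\le-\tfrac32\|X\|^2+\langle X,2Y_n-Z\rangle+\tfrac52\|Z\|^2-\|Y_n\|^2\\&\le\tfrac16\|2Y_n-Z\|^2+\tfrac52\|Z\|^2-\|Y_n\|^2\\&\le-\tfrac13\|Y_n\|^2+\tfrac{17}6\|Z\|^2\le-\tfrac1{30}\|Y_n\|^2.\end{aligned}$$

For both methods, (1) at $(\tilde x^n,0)$ gives

$$\|x^{n+1}\|^2-\|x^n\|^2\le\gamma^2\big(\tfrac12\|F(\tilde x^n)\|^2-\|h_n\|^2+\|Y_n\|^2\big)\le\gamma^2\big(-\tfrac14\|h_n\|^2+\tfrac52\|Y_n\|^2\big).$$

Take $r_n^2=\gamma^2\Phi_n$ and $R_n^2=\|x^n\|^2+90r_n^2$. Then

$$R_n^2-R_{n+1}^2\ge\gamma^2\big(\tfrac14\|h_n\|^2+\tfrac12\|Y_n\|^2\big).$$

Since $\|X\|\le\|h_n\|/2$, the quantities $\Phi_n$, $\|h_n\|^2+\|Y_n\|^2$ and $\|h_n\|^2+\|F(\tilde x^n)\|^2$ are comparable up to absolute constants. Also $\Phi_0\le2L^2$. This proves (5) and the first two bounds in (4). The third bound follows from $\gamma h_{n+1}=g_n$ for OG, and from $\gamma\|h_{n+1}\|\le2\|g_{n+1}\|$ for EG. Finally, $\|g_{n+1}-g_n\|\le\gamma(\|Y_n\|+\|Y_{n+1}\|)$ gives (6).

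**Two trajectories.** For all three methods, $g_n\in\gamma F(y_n)$ at a point with $\|y_n-x_n\|\lesssim r_n$. Namely, $y_n=x^{n+1}$ for PP and $y_n=\tilde x^n$ otherwise. Applying (1) to $y_n$ and $y'_{n'}$ gives (7), after enlarging $K$. ∎

## B. Proof of Theorem 4.2

We may assume $\kappa<2$. Put $\alpha=\kappa/2$, and take $\tau=\tau_m$, which satisfies (15). Let $B_j=4T_{j-m}$. By (3), $\alpha\tau^{m-1}>1$. Since $A_j\omega_jB_j=4T_{j-m}^{1-\alpha\tau^{m-1}}$, we can decrease $\delta$ so that both (16) and

$$A_j(1+\omega_jB_j)\lesssim B_j^{-\delta} \tag{18}$$

hold. We use only indices $j\ge j_0$, where $j_0$ is large. In particular, $8B_j\le T_{j-1}$. The implied constants do not depend on $j_0$.

**One spiral.** Fix $j$, and write $A,B,\omega$ for $A_j,B_j,\omega_j$. Define the nonincreasing sequence

$$f_n=\omega^{-1}\max\{n,T_{j-1}\}^{-1-\alpha}\quad(n\le2T_j),\qquad f_n=0\quad(n>2T_j).$$

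Set $w_n=0\in\mathbb C$ for $n\ge\lfloor2T_j\rfloor$, and define the earlier terms by

$$w_{n-1}=(1+\mathrm i\omega)w_n+f_n\xi_n,$$

where $\xi_n=w_n/|w_n|$, or $\xi_n=1$ if $w_n=0$. Then $|\xi_{n-1}-\xi_n|\le\omega$ and

$$|w_n|+f_n\le|w_{n-1}|\le\sqrt{1+\omega^2}\,(|w_n|+f_n).$$

Since $\omega^2T_j=1$, the modulus $|w_n|$ is comparable to $\sum_{l>n}f_l$. Hence

$$|w_n|\lesssim\omega^{-1}\max\{n,T_{j-1}\}^{-\alpha}\le A,\qquad \omega|w_n|\gtrsim n^{-\alpha}\ \text{ for } n\in[T_{j-1},T_j]. \tag{19}$$

Both $|w_n|$ and $f_n$ are nonincreasing, so

$$\langle w_n-w_{n'},f_n\xi_n-f_{n'}\xi_{n'}\rangle\ge(|w_n|-|w_{n'}|)(f_n-f_{n'})\ge0. \tag{20}$$

**Switching the spiral on.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi_n=\chi(n/B)$ and $y_n^j=\chi_nw_n$. The backward steps are

$$d_n^j:=y_{n-1}^j-y_n^j=\mathrm i\omega y_n^j+e_n,\qquad e_n=\chi_nf_n\xi_n+(\chi_{n-1}-\chi_n)w_{n-1}.$$

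Both $y_n^j$ and $d_n^j$ vanish unless $n\in(B_j,2T_j]$, which we call the *support* of spiral $j$. Using $f_n\le A/\max\{n,T_{j-1}\}$, (18) and (19), we get

$$|e_n|\lesssim A/B,\qquad|d_n^j|\lesssim\min\{n^{-\alpha},B_j^{-1-\delta}\}. \tag{21}$$

For $1\le n<n'$, put $\theta=\min\{1,(n'-n)/n\}$ and

$$D_j=\langle y_n^j-y_{n'}^j,d_n^j-d_{n'}^j\rangle=\langle y_n^j-y_{n'}^j,e_n-e_{n'}\rangle.$$

If $n\ge3B$, then $D_j\ge0$ by (20). If $n<3B$, we claim that

$$|D_j|\lesssim B^{-1-2\delta}\theta^2. \tag{22}$$

When $n'>6B$, we have $\theta=1$ and $|D_j|\lesssim A^2/B$, so (18) gives (22). On $[1,6B]$, the sequence $f_n$ is constant. There the one-step changes of $y^j$ are $\lesssim A(\omega+1/B)$, and those of $e$ are $\lesssim(A/B)(\omega+1/B)$. For $n'\le6B$, (18) therefore gives $|D_j|\lesssim B^{-3-2\delta}(n'-n)^2$, which again implies (22).

**The full trajectory.** Put $u_n=n^{-1-\delta/4}$ and $z_n=\sum_{l>n}u_l$. Place $y^j$ in plane $j\bmod m$, and define

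$$x^n=\Big(z_n,\sum_{j\ge j_0}y_n^j\Big),\qquad V_n=x^{n-1}-x^n=\Big(u_n,\sum_{j\ge j_0}d_n^j\Big).$$

We show that $\langle x^n-x^{n'},V_n-V_{n'}\rangle\ge0$ for $1\le n<n'$. The first coordinate contributes

$$(z_n-z_{n'})(u_n-u_{n'})\gtrsim n^{-1-\delta/2}\theta^2. \tag{23}$$

By (22), the negative terms $D_j$ have total size $\lesssim n^{-1-\delta}\theta^2\sum_{j\ge j_0}B_j^{-\delta}$.

It remains to bound the mixed terms between spirals $j<j'$ in the same plane. Their supports are disjoint, since $B_{j'}\ge4T_j$. Such terms occur only when $n$ lies in the support of $j$ and $n'$ in that of $j'$. Then $\theta=1$, and there is at most one such pair in each plane. By (16), (19) and (21), its contribution has size at most

$$|y_n^j||d_{n'}^{j'}|+|y_{n'}^{j'}||d_n^j|\lesssim T_j^{-1-\delta}+T_j^{\alpha-1-\delta}n^{-\alpha}\lesssim T_{j_0}^{-\delta/2}\,n^{-1-\delta/2},$$

where we used $n\le2T_j$. For $j_0$ large, (23) dominates both kinds of error, uniformly in $n$ and $n'$.

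The set $\{(x^n,V_n/\gamma):n\ge1\}$ is therefore monotone, and it remains monotone after adding its limit $(0,0)$. By Zorn's lemma it lies in the graph of a maximally monotone operator $F$. Since $x^{n-1}\in x^n+\gamma F(x^n)$ and PP steps are unique, $(x^n)$ is the PP trajectory from $x^0$.

For $N\in[T_{j-1},T_j]$, spiral $j$ is the only active one in its plane, and $d_N^j=(f_N+\mathrm i\omega_j|w_N|)\xi_N$. By (19),

$$\gamma\|F(x^N)\|\ge\omega_j|w_N|\gtrsim N^{-\kappa/2}.$$

Finally, multiplying the graph of $F$ and the trajectory by a small constant places $x^0$ in the unit ball. ∎
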